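\documentclass[]{article}
\usepackage{fullpage, amsmath, amsthm, amssymb, algorithm, algorithmic}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def \E {\mathbb{E}}
\def \R {\mathbb{R}}
\def \B {\mathcal{B}}
\def \Z {\mathcal{Z}}
\def \Q {\mathcal{Q}}
\def \Rad {\mathcal{R}}
\def \ex {\mathrm{ex}}
\def \tr {\mathrm{tr}}

\begin{document}
\title{Importance Sampling Is Instance Optimal\\ for Linear Predictors in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Importance sampling distributions for stochastic optimization are usually found by minimizing an upper bound on the error. This does not tell us how close they come to the best possible use of a given dataset. We settle that question, up to logarithmic factors, for linear predictors with convex Lipschitz losses. Fix any features and any norm ball of predictors, and suppose that some algorithm guarantees error $\epsilon$ after reading $T$ adaptively chosen examples. We prove that stochastic dual averaging then guarantees error $\tilde O(\epsilon)$ from $\tilde O(T)$ examples chosen before any label is seen. These examples consist of a fixed set together with independent draws from one distribution. The optimal error is given by an explicit formula in the $\ell_1$ covering numbers of the set of prediction vectors. The main tool is a change of density theorem that does for arbitrary symmetric convex sets what Lewis weights do for subspaces. For Euclidean balls the distribution solves a semidefinite program. It agrees with norm-based sampling when $T$ is at least the dimension, and it can save a factor of order $\sqrt n$ otherwise.
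\end{abstract}

\section{Introduction}
A stochastic optimization method has to decide which training examples to look at. Zhao and Zhang~\cite{zz} showed that this decision affects the convergence bound of proximal stochastic mirror descent in any norm. For Lipschitz losses their bound is smallest when examples are drawn in proportion to their Lipschitz constants. For linear predictors, this means in proportion to the dual norms of the features.

Their argument finds the best distribution for one bound on one algorithm. Another distribution might do much better by using the directions of the features as well as their lengths. An algorithm that chooses each example in the light of the labels already seen might do better still. We therefore ask two questions about a given dataset and a given norm. What is the smallest error that can be guaranteed after reading $T$ examples? Does importance sampling attain it?

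We answer both up to logarithmic factors. Let $W$ be the norm ball and let
\[
K=\{(x_1^\top w,\ldots,x_n^\top w)/n:\ w\in W\}
\]
be the set of prediction vectors. Let $H(K,\delta)$ be the logarithm of its $\ell_1$ covering number at radius $\delta$. After $\tilde O(T)$ examples have been read outright and removed from $K$, the optimal error is
\[
\sup_{\delta>0}\ \delta\,\min\Big\{1,\sqrt{H(K,\delta)/T}\Big\}.
\]
The logarithmic factors apply to both the error and the budget.

For the upper bound, the difficulty is that sampling error depends on second moments, which $\ell_1$ covering numbers do not control. Convexity supplies the missing control. If $K$ contained many different vectors with tall spikes, their averages would also lie in $K$, and the spikes could be recovered from a coarse approximation of such an average. This would force the covering numbers to be large. We turn this observation into a sampling distribution and a mirror map.

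For the lower bound, the difficulty is that an adaptive algorithm can first locate the important part of the data and then concentrate on it. With linear losses this really does give a polynomial advantage. We show that slightly curved losses remove the advantage, because they make the optimal predictor depend on all parts of the data at once.

For a general norm our theorem concerns the number of examples, and we do not give an efficient construction of the distribution. For the Euclidean norm we do.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:main} proves the upper and lower bounds, which are combined in Theorem~\ref{thm:main}. Section~\ref{sec:app} treats special cases, and Section~\ref{sec:conclusion} closes with open problems.

\section{Related Work}
\label{sec:related}
Non-uniform sampling for stochastic gradient methods was analyzed in~\cite{zz,nsw}. Later methods change the distribution during training~\cite{nsyd,srj,bkl}. Their benchmark is the best variance, or the best convergence bound, within a family of samplers. Lower bounds for finite sums~\cite{ws} hold against all algorithms, but they use specially constructed data. Srebro, Sridharan and Tewari~\cite{sst} proved that mirror descent is nearly optimal for online learning in general geometries. In their setting an adversary chooses the examples, so there is no sampling distribution to design.

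The closest results are on active regression. For least absolute deviations over a $d$-dimensional subspace, sampling by Lewis weights gives relative error $\epsilon$ with $\tilde O(d/\epsilon^2)$ labels~\cite{cd,ppp}, which is nearly optimal in the worst case. Other losses are treated in~\cite{mmwy}. These results build on the change of density for subspaces of $L_1$~\cite{blm,tal}. Sensitivity sampling~\cite{ls} applies to more general classes, but it multiplies a dimension by a total sensitivity and is already loose for subspaces. Recently, Alishahi et al.~\cite{amop} gave optimal dimension-free sampling bounds for regularized classification, again in the worst case over datasets. Our upper and lower bounds match on each dataset separately and for every norm. We know of no earlier result of this kind. It does not follow from a general principle, since adaptivity can give polynomial gains in randomized estimation of vector means~\cite{hein}.

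Several ingredients are borrowed. Our update uses the random playout of~\cite{rss} and the view of perturbation as smoothing~\cite{alst}. Lemma~\ref{lem:spike} combines the direct sum argument of information complexity~\cite{bjks} with the median decoder of Count-Sketch~\cite{ccf}. The use of local packings with Fano's inequality in Lemma~\ref{lem:entropy} is classical; see~\cite{yb}.

\section{Preliminaries}
\label{sec:prelim}
The letters $C,c$ denote positive absolute constants that may change from line to line. We write $B_1$ for the unit $\ell_1$ ball of $\R^n$ and $e_i$ for the coordinate vectors. Absolute values and inequalities between vectors are taken coordinatewise. Random signs are independent and uniform unless stated otherwise.

\begin{definition}
For a compact set $K\subset\R^n$, let $H(K,\delta)$ be the logarithm of the least number of translates of $\delta B_1$ that cover $K$. For an integer $T\ge1$, let
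\[
\Gamma_T(K)=\sup_{\delta>0}\ \delta\,\min\Big\{1,\sqrt{H(K,\delta)/T}\Big\}.
\]
\end{definition}
Thus $\Gamma_T(K)\le\Gamma$ holds exactly when
\begin{equation}\label{eq:gamma}
H(K,\delta)\le T\Gamma^2/\delta^2\quad\text{for all }\delta>\Gamma .
\end{equation}
For example, a $d$-dimensional section of $B_1$ has $H(K,\delta)\le d\log(3/\delta)$ for $\delta\le1$, and so $\Gamma_T(K)\le C\sqrt{d/T}$.

\begin{definition}
Let $p$ be a positive probability vector. Put $v_i=e_i/p_i$ and $\xi_N=\sum_{s=1}^N\sigma_sv_{j_s}$, where the $\sigma_s$ are random signs and the $j_s$ are independent draws from $p$. The weighted Rademacher complexity of a compact set $U\subset\R^n$ is
\[
\Rad_N(U,p)=\frac1N\,\E\max_{u\in U}\langle\xi_N,u\rangle .
\]
\end{definition}
It does not change when $U$ is replaced by its convex hull. The maximal form of Bernstein's inequality~\cite[Chapter 2]{blm2} bounds it for finite sets.

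\begin{prop}\label{prop:bern}
If $U$ is finite and every $u\in U$ has $\sum_iu_i^2/p_i\le v$ and $\max_i|u_i|/p_i\le b$, then
\[
\Rad_N(U,p)\le\sqrt{2v\log|U|/N}+b\log|U|/N .
\]
\end{prop}

\begin{definition}
For $a\in\R^n_+$, the excess of $z\in\R^n$ over $a$ is $\ex_a(z)=\sum_i(|z_i|-a_i)_+$.
\end{definition}
For example, $\ex_0(z)=\|z\|_1$. Note that $\ex_{a+a'}(z+z')\le\ex_a(z)+\ex_{a'}(z')$.

We also use three standard facts about mutual information~\cite{ct}.

\begin{prop}\label{prop:info}
\begin{itemize}
\item[(a)] If $g_1,\ldots,g_J$ are independent and $Y$ takes at most $e^k$ values, then $\sum_jI(g_j;Y)\le k$.
\item[(b)] If $y_1,\ldots,y_m$ are conditionally independent given $g$, then $I(g;y_1,\ldots,y_m)\le\sum_jI(g;y_j)$.
\item[(c)] Let $M\ge2$. If sets $A(y)$ satisfy $\Pr(g\in A(y))\le1/M$ for every fixed $y$, and $\Pr(g\in A(Y))\ge0.9$, then $I(g;Y)\ge0.4\log M$.
\end{itemize}
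\end{prop}
Part (c) is Fano's inequality. Data processing gives $I(g;Y)\ge0.9\log M-h(0.1)$, and the binary entropy $h(0.1)$ is less than $\frac12\log2$.

\section{Instance Optimal Importance Sampling}
\label{sec:main}
Let $x_1,\ldots,x_n\in\R^d$, and let $W\subset\R^d$ be compact and convex with $W=-W$. We study the problem
\begin{equation}\label{eq:primal}
\min_{w\in W}P(w):=\frac1n\sum_{i=1}^n\ell_i(x_i^\top w)+r(w).
\end{equation}
Each loss $\ell_i:\R\to\R$ is convex and $1$-Lipschitz, and the regularizer $r$ is convex and continuous. The hinge, logistic and absolute losses are examples. Other known Lipschitz constants can be absorbed into the features. The error of a point $w\in W$ is $P(w)-P(w^*)$, where $w^*$ is a minimizer.

The features, $W$ and $r$ are known. The losses contain the labels and are unknown. To \emph{read} example $i$ is to learn the whole function $\ell_i$. Lower bounds in this model also apply to gradient and proximal oracles.

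Let $Xw=(x_i^\top w/n)_{i\le n}$ and $K=XW$. For a set $S$ of examples, let $X_{-S}$ be $X$ with the rows in $S$ replaced by zero, and let $K_{-S}=X_{-S}W$.

\subsection{Stochastic Dual Averaging with Importance Sampling}
Our method reads a fixed set $S$ and moves its losses into the composite term
\[
r_S(w)=r(w)+\frac1n\sum_{i\in S}\ell_i(x_i^\top w).
\]
It accesses the other examples by sampling from a distribution $p$.

A prediction vector can be large on a few sampled examples while these coordinates hardly affect $P$. To keep such vectors from fitting the sampling noise, we use a second compact convex set $U\subset\R^n$ and a number $\alpha\ge0$ with
\begin{equation}\label{eq:approx}
K_{-S}\subset U+\alpha B_1 .
\end{equation}
The method works on the domain $\Z=\{(w,u)\in W\times U:\|X_{-S}w-u\|_1\le\alpha\}$ for $N$ steps. It keeps one dual variable per example, starting from $\theta^0=0\in\R^n$. At step $t$ it computes
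\begin{equation}\label{eq:update}
(w^t,u^t)=\E_\xi\ \arg\max_{(w,u)\in\Z}\Big[\langle\theta^{t-1}+2\xi_{N-t},u\rangle-(t+1)\,r_S(w)\Big].
\end{equation}
The expectation is over a finitely supported distribution and needs no further labels. Define $g^t\in[-1,1]^n$ by taking $g^t_i\in\partial\ell_i(x_i^\top w^t)$ for $i\notin S$ and $g^t_i=0$ for $i\in S$. The method draws $i_t$ from $p$ and sets $\theta^t=\theta^{t-1}-g^t_{i_t}v_{i_t}$. This is dual averaging, the lazy form of mirror descent, with a mirror map defined by smoothing. The following lemma shows how its error depends on $p$ and $U$.

\begin{lemma}\label{lem:sgd}
If \eqref{eq:approx} holds, then $\bar w=\frac1N\sum_{t=1}^Nw^t$ satisfies
\[
\E P(\bar w)-P(w^*)\le2\Rad_N(U,p)+2\alpha .
\]
\end{lemma}
\begin{proof}
Define the convex functions
\[
\Psi_t(\theta,\tau)=\E_\xi\max_{(w,u)\in\Z}\big[\langle\theta+2\xi_{N-t},u\rangle-\tau r_S(w)\big].
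\]
Let $\bar r_t$ be the expected value of $r_S$ at the maximizer in \eqref{eq:update}. By convexity, $(w^t,u^t)\in\Z$ and $\bar r_t\ge r_S(w^t)$. The vector $(u^t,-\bar r_t)$ is a subgradient of $\Psi_t$ at $(\theta^{t-1},t+1)$. Hence
\[
\B(z,\tau)=\Psi_t(\theta^{t-1}+z,\,t+1+\tau)-\Psi_t(\theta^{t-1},t+1)-\langle u^t,z\rangle+\bar r_t\tau
\]
is convex and nonnegative, and it vanishes at the origin. Since $|g_i^t|\le1$,
\[
\B(-g^t_iv_i,-1)\le\tfrac12\B(-2g^t_iv_i,-2)\le\tfrac12\B(2v_i,-2)+\tfrac12\B(-2v_i,-2).
\]
Average over $i\sim p$. On the left we use $\sum_ip_ig_i^tv_i=g^t$. On the right, the extra term $\pm2v_i$ turns $\Psi_t$ into $\Psi_{t-1}$. After cancellation we get
\[
\langle g^t,u^t\rangle+\bar r_t\le\Psi_{t-1}(\theta^{t-1},t-1)-\E_{i_t}\Psi_t(\theta^t,t).
\]
By \eqref{eq:approx} there is $u^*$ with $(w^*,u^*)\in\Z$. We have $\Psi_0(0,0)\le2N\Rad_N(U,p)$ and $\Psi_N(\theta^N,N)\ge\langle\theta^N,u^*\rangle-Nr_S(w^*)$. Also $\E\theta^N=-\E\sum_tg^t$. Summing over $t$ therefore gives
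\[
\E\sum_{t=1}^N\big[\langle g^t,u^t-u^*\rangle+r_S(w^t)-r_S(w^*)\big]\le2N\Rad_N(U,p).
\]
By convexity of the losses, $P(w^t)-P(w^*)\le\langle g^t,X_{-S}(w^t-w^*)\rangle+r_S(w^t)-r_S(w^*)$. The inner product is at most $\langle g^t,u^t-u^*\rangle+2\alpha$. Jensen's inequality finishes the proof.
\end{proof}

If $S=\emptyset$, $U=K$ and $W$ is a Euclidean ball of radius $R$, the bound is at most $2R\big(\sum_i\|x_i\|_2^2/(n^2p_iN)\big)^{1/2}$. This is the expression minimized in~\cite{zz}. We will instead choose $p$ and $U$ together.

\subsubsection{Algorithm}
The construction applies to any symmetric compact convex set $K\subset\R^n$, and the algorithm uses it for $K_{-S}$. It rests on the next lemma. If we tolerate errors inside a suitable box, then we can divide the entropy by a factor $J$.

\begin{lemma}\label{lem:spike}
There is an absolute constant $C_0\ge2$ with the following property. Let $A\subset\R^n$ be symmetric, compact and convex, let $F\subset A$ be finite, let $\eta>0$, and let $J\ge1$ be an integer. Suppose that
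\[
\E\Big\|\sum_{j=1}^J\sigma_jg_j\Big\|_1\le V
\]
whenever $g_1,\ldots,g_J$ are independent draws from a common distribution on $F$ and the $\sigma_j$ are random signs. Then there are $a\in\R^n_+$ with $\|a\|_1\le C_0(V+J\eta)$ and a partition $\Q$ of $F$ with
\[
\log|\Q|\le C_0\log(2n)\,H(A,\eta)/J,
\]
such that $\ex_a(g-g')\le C_0\eta$ whenever $g$ and $g'$ lie in the same cell.
\end{lemma}
\begin{proof}
Put $k=H(A,\eta)$. Fix a map $\kappa:A\to\R^n$ that takes at most $e^k$ values and satisfies $\|\kappa(z)-z\|_1\le\eta$. For a distribution $\pi$ on $F$, draw the $g_j$ from $\pi$ and let
\[
G=\sum_j\sigma_jg_j,\qquad Y=J\kappa(G/J),\qquad E=Y-G .
\]
Here $G/J\in A$ by symmetry and convexity, and $\|E\|_1\le J\eta$. Define
\[
b_i(\pi)=10\,\E|G_i|+20\,\E|E_i| .
\]
The vector $b(\pi)$ is a polynomial function of $\pi$, and $\|b(\pi)\|_1\le10V+20J\eta$.

\emph{Step 1: the rounding error depends little on $g_1$.} For $g$ in the support of $\pi$, let
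\[
\beta_i(g)=\min\{t\ge0:\Pr(|E_i|>t\mid g_1=g)\le0.1\}.
\]
Fix $t>20\,\E|E_i|$ and let $Z$ be the indicator of $|E_i|>t$, so that $\E Z\le0.05$. The variables $\E[Z\mid g_j]-\E Z$ are projections of $Z-\E Z$ onto mutually orthogonal subspaces of $L_2$, and they are identically distributed. Hence each has variance at most $\E Z/J$. If $\beta_i(g_1)>t$, then the first of them exceeds $0.05$. By Chebyshev's inequality,
\[
\Pr(\beta_i(g_1)>t)\le400\Pr(|E_i|>t)/J .
\]
Integrating over $t$ and summing over $i$ gives
\begin{equation}\label{eq:quantile}
\E\sum_i\big(\beta_i(g_1)-20\,\E|E_i|\big)_+\le400\,\E\|E\|_1/J\le400\eta .
\end{equation}

\emph{Step 2: recovering $g_1$ from little information.} Let $y=\sigma_1Y$. Proposition~\ref{prop:info}(a), applied to the pairs $(\sigma_j,g_j)$, gives
\[
I(g_1;y)\le I(g_1;Y\mid\sigma_1)\le I(\sigma_1,g_1;Y)\le k/J .
\]
We have $y-g_1=\sigma_1(G'+E)$, where $G'=\sum_{j\ge2}\sigma_jg_j$ is independent of $g_1$. Jensen's inequality gives $\E|G'_i|\le\E|G_i|$. So for each $i$, conditionally on $g_1$,
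\begin{equation}\label{eq:coordinate}
|y_i-g_{1,i}|\le10\,\E|G_i|+\beta_i(g_1)
\end{equation}
holds with probability at least $0.8$.

Take an odd number $m\le C\log(2n)$ of copies of $y$ that are conditionally independent given $g_1$, and let $\hat g$ be their coordinatewise median. By Hoeffding's inequality we can choose $m$ so that, with probability at least $0.95$, the vector $\hat g$ satisfies \eqref{eq:coordinate} for all $i$. Put $\omega=8000\eta$. Markov's inequality applied to \eqref{eq:quantile}, together with Proposition~\ref{prop:info}(b), gives
\begin{equation}\label{eq:channel}
\Pr\big(\ex_{b(\pi)}(g_1-\hat g)<\omega\big)\ge0.9,\qquad I(g_1;\hat g)\le mk/J .
\end{equation}

\emph{Step 3: one box for all of $F$.} Let $M$ be the least integer with $M\ge2$ and $0.4\log M>mk/J$. Let $\mathcal T(\pi)$ be the set of distributions $\pi'$ on $F$ such that
\[
\pi'\{g:\ex_{b(\pi)}(g-z)<\omega\}\le1/M\quad\text{for every }z\in\R^n .
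\]
This set is convex. The graph of $\mathcal T$ is closed, because $F$ is finite, $b$ is continuous, and the inequality inside the braces is strict. If every $\mathcal T(\pi)$ were nonempty, Kakutani's fixed point theorem would give a distribution $\pi\in\mathcal T(\pi)$. For this $\pi$, \eqref{eq:channel} would contradict Proposition~\ref{prop:info}(c). So $\mathcal T(\pi)$ is empty for some $\pi$. Let $b=b(\pi)$.

Choose a maximal subset of $F$ whose distinct points satisfy $\ex_{2b}(g-g')\ge2\omega$. Each set $\{g:\ex_b(g-z)<\omega\}$ contains at most one of these points. There are therefore at most $M-1$ of them, since otherwise their uniform distribution would belong to $\mathcal T(\pi)$. Moreover, $\log(M-1)\le2.5mk/J$. By maximality we can assign every $g\in F$ to a chosen point $g'$ with $\ex_{2b}(g-g')<2\omega$. Two points with the same assignment differ by a vector whose excess over $4b$ is less than $4\omega$. Take $a=4b$.
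\end{proof}

We apply this lemma repeatedly, each time doubling the size of the box and halving the excess. To describe the outcome, suppose that $a_0=0$, $a_1,\ldots,a_t\in\R^n_+$ and $z\in\R^n$ satisfy
\begin{equation}\label{eq:profile}
\|a_l\|_1\le2^ls,\qquad\ex_{a_l}(z)\le2^{-l}s\qquad(0\le l\le t).
\end{equation}
Put $\bar z^0=z$. Let $z^l$ be $\bar z^{l-1}$ clipped to the box $[-a_l,a_l]$, and let $\bar z^l=\bar z^{l-1}-z^l$. Then $|\bar z^l|\le(|z|-a_l)_+$, so
\begin{equation}\label{eq:layers}
z=z^1+\cdots+z^t+\bar z^t,\qquad|z^l|\le a_l,\qquad\|a_l\|_1\|z^l\|_1\le2s^2,\qquad\|\bar z^t\|_1\le2^{-t}s .
\end{equation}
We call $z^1,\ldots,z^t$ the \emph{layers} of $z$.

\begin{lemma}\label{lem:partition}
Let $\Gamma=\Gamma_T(K)>0$ and $\Delta=4C_0\Gamma$. Let $F\subset K$ be finite, let $m\ge0$ be an integer, and put $s=2^m\Delta$. There are vectors $a_0=0,a_1,\ldots,a_m\in\R^n_+$ and a partition $\Q_m$ of $F$ with
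\begin{equation}\label{eq:cells}
\log|\Q_m|\le C_1(m+1)^3\log(2n)\,T4^{-m},
\end{equation}
such that every difference $z$ of two points in the same cell satisfies \eqref{eq:profile} with $t=m$. Here $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
We obtain \eqref{eq:profile} for $t=0,\ldots,m$ by successive refinement. For $t=0$, use a cover of $K$ of radius $s/2$. By \eqref{eq:gamma}, the logarithm of its size is at most $T4^{-m}$.

Suppose we have a partition that works for some $t<m$. Pick a representative in each cell, and let $F'\subset2K$ consist of the differences between the points and their representatives. Put
\[
\eta=2^{-t-1}s/C_0,\qquad J=\lfloor c4^t/(m+1)^2\rfloor,
\]
where $c$ is so small that $C_0(\sqrt{2c}+2c)\le2$. Since $\eta/2=2^{m-t}\Gamma>\Gamma$, we have $H(2K,\eta)\le T4^{t-m}$.

If $J=0$, take $a_{t+1}=0$ and partition $F'$ by an optimal cover of $2K$ of radius $\eta$.

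If $J\ge1$, let $z_1,\ldots,z_J$ be independent copies of a random element $z$ of $F'$. By \eqref{eq:layers} and the Cauchy--Schwarz inequality, each layer satisfies
\[
\E\Big\|\sum_j\sigma_jz_j^l\Big\|_1\le\sum_i\sqrt{J\,\E(z^l)_i^2}\le\sum_i\sqrt{Ja_{l,i}\,\E|(z^l)_i|}\le\sqrt{2J}\,s .
\]
So Lemma~\ref{lem:spike} applies to $F'\subset2K$ with $V=t\sqrt{2J}\,s+J2^{-t}s$. It gives a partition of $F'$ and a vector $a_{t+1}$ with
\[
\|a_{t+1}\|_1\le C_0(\sqrt{2c}+2c)2^ts\le2^{t+1}s .
\]

In both cases, differences within a cell of $F'$ have excess at most $C_0\eta=2^{-t-1}s$ over $a_{t+1}$. In both cases the logarithm of the number of cells is at most $C(m+1)^2\log(2n)T4^{-m}$. Split each old cell according to this partition of $F'$. This proves \eqref{eq:profile} for $t+1$. Adding the costs of all the steps gives \eqref{eq:cells}.
\end{proof}

We can now define $p$ and $U$. If $\Gamma_T(K)=0$, then $K=\{0\}$, and we take $p$ uniform, $U=\{0\}$ and $\alpha=0$. Otherwise let $F\subset K$ be a finite set with $0\in F$ and $K\subset F+\Gamma B_1$. Put
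\[
L=\log(enT).
\]
Let $m^*$ be the least $m$ for which the right side of \eqref{eq:cells} is below $\log2$. Then $m^*\le CL$, and $\Q_{m^*}$ has a single cell. Apply Lemma~\ref{lem:partition} for $m=0,\ldots,m^*$, and call the resulting vectors $a_{m,l}$. The sampling distribution is
\begin{equation}\label{eq:p}
p_i\ \propto\ \frac1n+\sum_{1\le l\le m\le m^*}\frac{(a_{m,l})_i}{\|a_{m,l}\|_1},
\end{equation}
where zero vectors are left out of the sum.

Let $\mathcal P_m$ be the common refinement of $\Q_m,\ldots,\Q_{m^*}$. Choose a representative in each of its cells, and let $c_m(f)$ be the representative of the cell containing $f$. We take $c_{m^*}(f)=0$. For $m\ge1$, the points $c_{m-1}(f)$ and $c_m(f)$ lie in the same cell of $\Q_m$. Let $z^{m,1}(f),\ldots,z^{m,m}(f)$ be the layers of $c_{m-1}(f)-c_m(f)$ with respect to the vectors $a_{m,l}$. Set
\begin{equation}\label{eq:U}
U=\mathrm{conv}\Big\{\sum_{1\le l\le m\le m^*}z^{m,l}(f):\ f\in F\Big\},\qquad\alpha=\Gamma+(m^*+1)\Delta .
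\end{equation}
Algorithm~\ref{alg} gives the whole method.

\begin{algorithm}[htpb]
\caption{Stochastic Dual Averaging with Importance Sampling}\label{alg}
\begin{algorithmic}
\STATE {\bf Input}: the features, $W$, $r$, a set $S$ of examples, and integers $T,N\ge1$.
\STATE {\bf Initialize}: construct $p,U,\alpha$ from $K_{-S}$ by \eqref{eq:p} and \eqref{eq:U}; read the examples in $S$; set $\theta^0=0$.
\FOR{$t=1,\ldots,N$}
\STATE Compute $w^t$ by \eqref{eq:update};
\STATE Draw $i_t$ from $p$ and evaluate $g^t_{i_t}$;
\STATE Set $\theta^t=\theta^{t-1}-g^t_{i_t}e_{i_t}/p_{i_t}$;
\ENDFOR
\STATE {\bf Output}: $\bar w=\frac1N\sum_tw^t$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
The following change of density theorem is a statement about convex sets alone.

\begin{thm}\label{thm:density}
Let $K\subset\R^n$ be symmetric, compact and convex, let $T\ge1$, and let $N\ge L^8T$. Then the objects in \eqref{eq:p} and \eqref{eq:U} satisfy
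\[
K\subset U+\alpha B_1,\qquad\alpha\le CL\,\Gamma_T(K),\qquad\Rad_N(U,p)\le CL\,\Gamma_T(K).
\]
\end{thm}
\begin{proof}
Every $f\in F$ can be written as
\[
f=(f-c_0(f))+\sum_{m=1}^{m^*}\big(c_{m-1}(f)-c_m(f)\big).
\]
The first term has $\ell_1$ norm at most $\Delta$. By \eqref{eq:layers}, each other term is within $\Delta$ of the sum of its layers. This proves the inclusion. The bound on $\alpha$ follows from $m^*\le CL$.

Fix $1\le l\le m\le m^*$, and let $U_{m,l}=\{z^{m,l}(f):f\in F\}$. The layer $z^{m,l}(f)$ depends only on the cell of $f$ in $\mathcal P_{m-1}$. Summing \eqref{eq:cells} from $m-1$ to $m^*$ gives
\[
\log|U_{m,l}|\le CL^4T4^{-m}.
\]
By \eqref{eq:p}, $(a_{m,l})_i\le CL^2\|a_{m,l}\|_1p_i$. Hence \eqref{eq:profile} and \eqref{eq:layers}, with $s=2^m\Delta$, show that every $z\in U_{m,l}$ satisfies
\[
\max_i\frac{|z_i|}{p_i}\le CL^2\|a_{m,l}\|_1\le CL^24^m\Delta,\qquad
\sum_i\frac{z_i^2}{p_i}\le CL^2\|a_{m,l}\|_1\|z\|_1\le CL^24^m\Delta^2 .
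\]
The powers of $4$ cancel in Proposition~\ref{prop:bern}, which gives
\[
\Rad_N(U_{m,l},p)\le C\Delta\big(L^3\sqrt{T/N}+L^6T/N\big)\le C\Delta/L .
\]
Finally, $\Rad_N(U,p)$ is at most the sum of these quantities over at most $CL^2$ pairs $(m,l)$.
\end{proof}

\begin{cor}\label{cor:upper}
For every $S$, every $T\ge1$ and every $N\ge L^8T$, Algorithm~\ref{alg} reads at most $|S|+N$ examples, chosen independently of the losses, and
\[
\E P(\bar w)-P(w^*)\le CL\,\Gamma_T(K_{-S}).
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:density} to $K_{-S}$ and use Lemma~\ref{lem:sgd}.
\end{proof}

{\bf Remark:} For a $d$-dimensional section of $B_1$, Theorem~\ref{thm:density} gives accuracy $\epsilon$ with $\tilde O(d/\epsilon^2)$ samples. This is the sample size associated with Lewis weights~\cite{blm,tal}, with weaker logarithmic factors. The theorem shows that the subspace structure can be replaced by convexity and a bound on the covering numbers, provided that we may move each vector by $\alpha$.

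\subsection{Lower Bounds for Adaptive Sampling}
We call a pair $(T,\epsilon)$ \emph{achievable} if some randomized algorithm reads at most $T$ examples and has expected error at most $\epsilon$ for all convex $1$-Lipschitz losses, with $r=0$. The algorithm may be designed for the given features and $W$. It may choose examples adaptively and use unlimited computation. For $0<\epsilon\le D$, where $D=\max_{f\in K}\|f\|_1$, put
\[
\Lambda=\lceil\log_2(2nD/\epsilon)\rceil .
\]

In the proofs we rescale so that $D=1$. The map $\ell\mapsto\ell(n\,\cdot)/n$ is a bijection of our class of losses. So we may regard the algorithm as minimizing $\sum_i\psi_i(f_i)$ over $f\in K$, for arbitrary convex $1$-Lipschitz functions $\psi_i$ on $[-1,1]$. Let
\[
q=1+1/\Lambda,\qquad\rho(f)=\sum_i|f_i|^q .
\]
If $0\le\lambda\le2$ and $|\sigma_i|\le1$, then $u\mapsto\lambda|u|^q-\sigma_iu$ is convex and $5$-Lipschitz on $[-1,1]$. The algorithm therefore solves problems with these losses to expected error $5\epsilon$.

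We first show that, outside a small set of examples, independent noise in the labels has little effect on the objective. For a vector $\sigma$ of random signs, define
\[
\nu(S)=\E\max_{f\in K_{-S}}\langle\sigma,f\rangle .
\]

\begin{lemma}\label{lem:heavy}
If $(T,\epsilon)$ is achievable, then some set $S$ has $|S|\le\Lambda^2T$ and $\nu(S)\le7\Lambda^2\epsilon$.
\end{lemma}
\begin{proof}
Let $\sigma_{-S}$ have random signs outside $S$ and zeros on $S$. Define
\[
\Phi(S,\lambda)=\E\max_{f\in K}\big[\langle\sigma_{-S},f\rangle-\lambda\rho(f)\big].
\]
The quantity $|u|-2|u|^q$ is nonpositive when $|u|\ge2^{-\Lambda}$. Hence $\Phi(\emptyset,2)\le n2^{-\Lambda}\le\epsilon$.

Fix $S$ and $0<\lambda\le2$, and put $\lambda'=2^{1-q}\lambda=2^{-1/\Lambda}\lambda$. We claim that some set $Q$ with $|Q|\le T$ satisfies
\begin{equation}\label{eq:step}
\Phi(S\cup Q,\lambda')\le\Phi(S,\lambda)+5\epsilon .
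\end{equation}
Run the algorithm on the random problem that defines $\Phi(S,\lambda)$. Let $Q$ be the set it reads and let $\hat f\in K$ be its output. Condition on its internal randomness and on everything it reads. Then $\sigma_{-S}=\sigma'+\sigma''$, where $\sigma'$ and $\hat f$ are fixed and $\sigma''$ is distributed as $\sigma_{-(S\cup Q)}$.

Let $g\in K$ maximize $\langle\sigma'',g\rangle-\lambda'\rho(g)$. The maximizer is unique, so it is an odd function of $\sigma''$ and its distribution is symmetric. For $1\le q\le2$ we have $|a+b|^q+|a-b|^q\le2(|a|^q+|b|^q)$. It follows that
\[
\E\rho\big((\hat f+g)/2\big)\le2^{-q}\big(\rho(\hat f)+\E\rho(g)\big).
\]
So the conditional expected objective at the feasible point $(\hat f+g)/2$ is at least
\[
\tfrac12\big[\langle\sigma',\hat f\rangle-\lambda\rho(\hat f)\big]+\tfrac12\Phi(S\cup Q,\lambda').
\]
The bracket is the conditional expected objective at $\hat f$, so its mean is at least $\Phi(S,\lambda)-5\epsilon$. Removing the conditioning gives
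\[
\Phi(S,\lambda)\ge\tfrac12\big(\Phi(S,\lambda)-5\epsilon\big)+\tfrac12\E\,\Phi(S\cup Q,\lambda').
\]
Thus \eqref{eq:step} holds for some value of $Q$.

Apply \eqref{eq:step} $\Lambda^2$ times, starting from $(\emptyset,2)$. We reach a set $S$ with $|S|\le\Lambda^2T$ and $\Phi(S,\lambda)\le(5\Lambda^2+1)\epsilon$, where $\lambda=2^{1-\Lambda}\le\epsilon$. Since $\rho\le1$ on $K$, we have $\nu(S)\le\Phi(S,\lambda)+\lambda$.
\end{proof}

On the remaining examples we can hide a prediction vector in a small bias of the labels.

\begin{lemma}\label{lem:entropy}
If $(T,\epsilon)$ is achievable, then every set $S$ satisfies $\Gamma_T(K_{-S})\le C\Lambda(\epsilon+\nu(S))$.
\end{lemma}
\begin{proof}
Put $\epsilon_1=\epsilon+\nu(S)$ and $\delta_0=40000\Lambda\epsilon_1$. Fix $\delta\ge4\delta_0$, and let $\gamma=\delta_0/\delta\le1/4$. Suppose that $K_{-S}\cap\delta B_1$ contains $M\ge2$ points whose pairwise $\ell_1$ distances exceed $\delta/4$. We will show that
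\begin{equation}\label{eq:packing}
\log M\le10T\gamma^2 .
\end{equation}

Draw $f$ uniformly from these points, and let $\mu=\gamma\nabla\rho(f)$. Then $\|\mu\|_\infty\le2\gamma$, and $\mu$ vanishes on $S$. For $i\notin S$, draw independent signs $\sigma_i$ with means $\mu_i$ and use the loss $\gamma|u|^q-\sigma_iu$. For $i\in S$, put $\sigma_i=0$ and use the zero loss. Let $\hat f\in K_{-S}$ be the output of the algorithm with its coordinates in $S$ set to zero.

The Bregman divergence $\B=\rho(\hat f)-\rho(f)-\langle\nabla\rho(f),\hat f-f\rangle$ satisfies
\[
\gamma\B=\big[\gamma\rho(\hat f)-\langle\sigma,\hat f\rangle\big]-\big[\gamma\rho(f)-\langle\sigma,f\rangle\big]+\langle\sigma-\mu,\hat f-f\rangle .
\]
The difference of the brackets has mean at most $5\epsilon$, and $\E\langle\sigma-\mu,f\rangle=0$. Symmetrization and the contraction principle~\cite{lt} give $\E\max_{h\in K_{-S}}\langle\sigma-\mu,h\rangle\le2\nu(S)$. Hence
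\begin{equation}\label{eq:breg}
\E\B\le5\epsilon_1/\gamma .
\end{equation}

Let $\tau=2^{-\Lambda}$ and $s_i=|\hat f_i|+|f_i|+\tau$. Then $s_i^{q-1}\ge1/2$. At nonzero points between $f_i$ and $\hat f_i$, the second derivative of $|u|^q$ is at least $s_i^{q-2}/\Lambda\ge1/(2\Lambda s_i)$. Write $y=\|\hat f-f\|_1$. Since $n\tau\le\epsilon\le\delta$, we have $\sum_is_i\le y+3\delta$. By the Cauchy--Schwarz inequality,
\[
\B\ge\frac1{4\Lambda}\sum_i\frac{(\hat f_i-f_i)^2}{s_i}\ge\frac{y^2}{4\Lambda(y+3\delta)} .
\]
If $y\ge\delta/8$, this is at least $\delta/(800\Lambda)$. So \eqref{eq:breg} gives $\Pr(y\ge\delta/8)\le4000\Lambda\epsilon_1/\delta_0=0.1$. A ball of radius $\delta/8$ contains at most one of the $M$ points. Proposition~\ref{prop:info}(c) then gives $I(f;\hat f)\ge0.4\log M$.

For an upper bound on the information, compare the transcript of the algorithm with its transcript on uniform signs. Reading a new example $i$ adds at most $\mu_i^2\le4\gamma^2$ to the relative entropy, however $i$ was chosen. Hence $I(f;\hat f)\le4T\gamma^2$, which proves \eqref{eq:packing}.

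By \eqref{eq:packing}, the set $K_{-S}\cap\delta B_1$ is covered by at most $\exp(10T\gamma^2)$ balls of radius $\delta/4$. If $f,f'\in K_{-S}$ lie in a common ball of radius $\delta$, then $(f-f')/2\in K_{-S}\cap\delta B_1$. Therefore
\[
H(K_{-S},\delta/2)\le H(K_{-S},\delta)+10T\delta_0^2/\delta^2\qquad(\delta\ge4\delta_0).
\]
Summing over dyadic scales gives $H(K_{-S},\delta)\le4T\delta_0^2/\delta^2$ for $\delta\ge2\delta_0$. By \eqref{eq:gamma}, $\Gamma_T(K_{-S})\le2\delta_0$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix any features and any symmetric compact convex set $W$. Let $1\le T\le n$ and $0<\epsilon\le D$, and suppose that $(T,\epsilon)$ is achievable. Let $S$ minimize $\Gamma_T(K_{-S})$ among sets of at most $\Lambda^2T$ examples. Then
\[
\Gamma_T(K_{-S})\le C\Lambda^3\epsilon .
\]
With this $S$ and $N=\lceil L^8T\rceil$, Algorithm~\ref{alg} reads at most $C\Lambda^8T$ examples, chosen independently of the losses. For all convex $1$-Lipschitz losses and every convex continuous regularizer, it satisfies
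\[
\E P(\bar w)-P(w^*)\le C\Lambda^4\epsilon .
\]
\end{thm}
\begin{proof}
The first bound follows by applying Lemma~\ref{lem:entropy} to the set given by Lemma~\ref{lem:heavy}. The rest follows from Corollary~\ref{cor:upper}, because $L\le2\Lambda$ when $T\le n$.
\end{proof}

{\bf Remark:} Together with Corollary~\ref{cor:upper}, the theorem identifies the minimax error on each dataset as $\min_S\Gamma_T(K_{-S})$, up to logarithmic factors in the error and the budget. It also connects two subjects that are kept apart in~\cite{zz}: selective sampling, which aims to save labels, and importance sampling, which aims to save time. For this class of problems, a suitable importance sampler saves essentially as many labels as any selective sampler can guarantee to save.

\section{Applications}
\label{sec:app}

\subsection{Linear Predictors in a Euclidean Ball}
Let $W$ be the Euclidean ball of radius $R$, as in the norm-constrained support vector machine. In this case the general construction can be replaced by an explicit one.

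\subsubsection{Proximal SGD with Importance Sampling}
Fix $S$ and discard the zero features. For a distribution $p$ on the examples outside $S$, let
\[
M_p=\frac1{n^2}\sum_{i\notin S}\frac{x_ix_i^\top}{p_i},
\]
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Choose $p$ to attain
\begin{equation}\label{eq:sdp}
A_T^2=\min_p\ \sum_{j=1}^T\lambda_j(M_p).
\end{equation}
This is a semidefinite program. Let $\Pi$ be the orthogonal projection onto the leading $\min(T,d)$ eigenvectors of $M_p$. Replace $x_i$ by $\Pi x_i$ for $i\notin S$. Then run $T$ steps of ordinary proximal SGD on $W$, with distribution $p$ and composite term $r_S$, starting at a minimizer of $r_S$.

For $w\in W$, the Cauchy--Schwarz inequality gives
\[
\|X_{-S}(I-\Pi)w\|_1\le R\sqrt{\lambda_{T+1}}\le RA_T/\sqrt T .
\]
So the replacement changes the objective by at most $RA_T/\sqrt T$. The stochastic gradients have second moment at most $\tr(\Pi M_p)=A_T^2$. The standard bound for composite mirror descent (\cite{comid}; \cite[Theorem 3]{zz}) says that with step size $\eta$, the average iterate has expected error at most $2R^2/(\eta T)+\eta A_T^2/2$ on the modified problem. With the best $\eta$, the expected error on the original problem is at most
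\begin{equation}\label{eq:euclid}
4RA_T/\sqrt T .
\end{equation}

\subsubsection{Optimality}
\begin{cor}
Let $W$ be a Euclidean ball, and suppose that $(T,\epsilon)$ is achievable with $0<\epsilon\le D$. Let $S$ consist of the $\min(n,\Lambda^2T)$ examples of largest norm. Then the method above has expected error at most $C\Lambda^3\log(eT)\,\epsilon$.
\end{cor}
\begin{proof}
Rescale so that $R=1$. By the Khintchine--Kahane inequality~\cite{lt}, $\nu(S')$ is within a constant factor of $\frac1n(\sum_{i\notin S'}\|x_i\|_2^2)^{1/2}$ for every set $S'$. Our $S$ minimizes this expression among sets of at most $\Lambda^2T$ examples. Lemmas~\ref{lem:heavy} and~\ref{lem:entropy} therefore give $\Gamma:=\Gamma_T(K_{-S})\le C\Lambda^3\epsilon$. By \eqref{eq:euclid}, it remains to prove $A_T\le C\Gamma\sqrt T\log(eT)$.

The sum in \eqref{eq:sdp} is the maximum of $\tr(\Sigma M_p)$ over $0\preceq\Sigma\preceq I$ with $\tr\Sigma\le T$. Exchange the minimum and the maximum, and then minimize over $p$. For some such $\Sigma$ we obtain
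\[
A_T=\frac1n\sum_{i\notin S}\sqrt{x_i^\top\Sigma x_i}=\sqrt{\pi/2}\ \E\max_{z\in Z}\langle g,z\rangle,
\]
where $g\sim N(0,\Sigma)$ and $Z=X_{-S}^\top[-1,1]^n$.

Work in the span of $Z$, and write $\mathcal N(A,B)$ for the number of translates of $B$ needed to cover $A$. The duality theorem of~\cite{ams} states that $\log\mathcal N(Z,\delta B_2)\le C\log\mathcal N(B_2,c\delta Z^\circ)$ for every symmetric convex body $Z$, where $B_2$ is the Euclidean unit ball. Here the polar body $Z^\circ$ is the unit ball of $w\mapsto\|X_{-S}w\|_1$. So for $\delta\ge C\Gamma$,
\[
\log\mathcal N(Z,\delta B_2)\le C\,H(K_{-S},c\delta/2)\le CT\Gamma^2/\delta^2 .
\]
In particular, the left side is zero for $\delta\ge C\Gamma\sqrt T$. Since $\Sigma\preceq I$, Dudley's entropy bound~\cite{lt}, applied to a $C\Gamma$-net of $Z$, gives
\[
\E\max_{z\in Z}\langle g,z\rangle\le C\Gamma\,\E\|g\|_2+C\Gamma\sqrt T\log(eT).
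\]
Finally, $\E\|g\|_2\le\sqrt T$.
\end{proof}

{\bf Remark:} If $T\ge d$, then \eqref{eq:sdp} minimizes the trace, and its solution is $p_i\propto\|x_i\|_2$. So in this range the distribution of~\cite{zz} is nearly instance optimal, once the examples of largest norm have been read. For small $T$ it need not be. Let $n$ be a large square, let $100\sqrt n$ features equal $e_1$, let the others be distinct further coordinate vectors, and take $R=1$ and $S=\emptyset$. Norm-based sampling is then uniform. With at most $\sqrt n/200$ draws, it misses the first group with probability at least $1/2$. If that group has the loss $\pm u$ with a common random sign and the other losses are zero, the expected error is at least $50/\sqrt n$, however the sample is used. In contrast, giving each group probability $1/2$ shows that $A_T^2\le2(10^4+T)/n$. By \eqref{eq:euclid}, $T=10^4$ draws then give error at most $8/\sqrt n$.

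\subsection{Least Absolute Deviations with Noisy Labels}
Suppose that each query to example $i$ returns a fresh label $y_i$ from an unknown distribution with finite mean, and that $P(w)=\frac1n\sum_i\E|x_i^\top w-y_i|$. This is agnostic active regression. In this model no examples need to be set aside, and the lower bound holds for a single loss function.

\begin{cor}
Fix any features and any symmetric compact convex set $W$. If an adaptive algorithm guarantees expected error $\epsilon\in(0,D]$ with $T$ labels, then $\Gamma_T(K)\le C\Lambda\epsilon$. Conversely, Algorithm~\ref{alg} with $S=\emptyset$ has expected error at most $CL\,\Gamma_T(K)$ with $\lceil L^8T\rceil$ labels.
\end{cor}
\begin{proof}
The proof of Lemma~\ref{lem:sgd} remains valid if $g^t_{i_t}$ is replaced by a random number in $[-1,1]$ with that conditional mean. The sign of $x_{i_t}^\top w^t-y_{i_t}$ is such a number. This gives the upper bound.

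For the lower bound, follow the proof of Lemma~\ref{lem:entropy} with $S=\emptyset$ and $\epsilon_1=\epsilon$, in the rescaled coordinates. On $[-1,1]$, the function $h(u)=\gamma|u|^q$ equals $\E|u-y|$ up to a constant if $y\in[-1,1]$ has distribution function $(1+h')/2$ on $[-1,1)$. Answer each query with such a $y$ with probability $1/2$. Otherwise answer with a fresh sign $\sigma$ of mean $\mu_i$, for which $|u-\sigma|=1-\sigma u$. Up to a constant, the expected loss is $\frac12(\gamma|u|^q-\mu_iu)$. Hence $\gamma\,\E\B\le2\epsilon$, which implies \eqref{eq:breg}. Each query adds at most $4\gamma^2$ to the relative entropy, and the rest of the proof is unchanged.
\end{proof}

\subsection{Linear Losses}
Theorem~\ref{thm:main} compares guarantees over all convex Lipschitz losses. It can fail if the adaptive algorithm only has to handle a smaller family, as the following example shows.

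Split $n=m^2$ examples into $m$ blocks of size $m$. Take $x_i=ne_i$ and
\[
W=K=\Big\{f:\ \sum_bm\|f_b\|_\infty\le1\Big\},
\]
where $f_b$ is the restriction of $f$ to block $b$. For linear losses $\ell_i(u)=\sigma_iu$ with $|\sigma_i|\le1$, the optimal value is $-\max_b\|\sigma_b\|_1/m$. An adaptive algorithm can estimate each $\|\sigma_b\|_1/m$ by sampling and then read the block with the largest estimate. It reaches expected error $\epsilon$ with $O(\sqrt n\,\epsilon^{-2}\log(2n))$ reads.

Now put random signs on one random block and zeros elsewhere. A non-adaptive algorithm with $n/2$ reads sees at most half of that block on average. Since $|f_i|\le1/m$ on $K$, its expected error is at least $1/2$. So for linear losses adaptivity gives a polynomial gain, and the curvature used in Lemmas~\ref{lem:heavy} and~\ref{lem:entropy} cannot be dispensed with.

\section{Conclusion}
\label{sec:conclusion}
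For linear predictors with convex Lipschitz losses, the error that can be guaranteed from a given number of examples is determined, on each dataset and in each norm, by the $\ell_1$ covering numbers of the prediction vectors. A sampling scheme fixed in advance attains this error up to logarithmic factors in the error and the budget. For Euclidean balls the scheme is explicit, and it shows when norm-based sampling is the right choice.

We have not tried to optimize the logarithmic factors. It remains open whether the distribution and the mirror map can be computed in polynomial time for a general norm. It also remains open what the instance optimal rate is for one fixed classification loss, such as the hinge loss.

\end{document}
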